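# Sharp Consistency of G-Nets and Their Random Binary Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A G-Net is a floating-point network that converts, without retraining, into a random binary network. We determine the error of this conversion. The known multilayer bound, due to Aghasi, Marshall, Pourmand and Whiting, assumes nearly isometric arcsine layers, treats one input at a time, and contains a term that stays positive however large the hyperdimensions are. Under the same hypothesis, and whenever that bound is nontrivial, we show that the error is $O(s)$ for all inputs simultaneously. Here $s^2=\sum_\ell n_{\ell-1}/N_\ell$, the $n_\ell$ are the widths, and the $N_\ell$ are the hyperdimensions. The rate is sharp at every input: the root mean square error is $(\pi/2+o(1))s$ as $s$ and the total distortion tend to zero. The main new ingredient is a rigidity theorem, by which an arcsine layer that preserves distances up to an additive error also preserves them up to a multiplicative error of the same order. We also obtain multilayer bounds for arbitrary weights and for the rectified and sign activations.

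## 1 Introduction

Hyperdimensional computing (HDC) stores data in long vectors, often binary, and processes them with simple operations suited to low-power and noisy hardware [2, 3]. A basic question for any HDC model is how long these vectors must be.

Aghasi, Marshall, Pourmand and Whiting [1] made this question precise for deep models. Their *G-Nets* are trained in floating point and then converted, through random sign embeddings, into *embedded hyperdimensional* (EHD) G-Nets. Their main theorem [1, Theorem 4.3] bounds the discrepancy between the two networks, and to our knowledge it is the only multilayer guarantee for this construction. It leaves several issues open. The bound does not tend to zero as the hyperdimensions grow, it applies to a single fixed input, and it has no matching lower bound. It also omits the two activations used in the experiments of [1].

In this paper we settle the first three issues under the hypothesis of that theorem. We remove both the residual term and the logarithms, show that the layer errors add in squares, make the bound uniform over inputs, and identify the leading constant. It follows that, for small distortion, the least total hyperdimension giving a small root mean square error $\alpha$ is asymptotically
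$$\frac{\pi^2}{4\alpha^2}\Big(\sum_{\ell=1}^L\sqrt{n_{\ell-1}}\Big)^2 .$$
We then drop the hypothesis and give upper bounds for all three activations.

A single sign embedding is well understood [4, 5, 6]; Appendix A reviews this literature and the methods we borrow. A cascade is harder for two reasons. First, an additive near isometry appears to say nothing about the short distances that matter at large hyperdimension. We overcome this with a Fourier argument on great circles. Second, the embedded network is discontinuous, so a bound on a net of inputs does not extend by continuity. We handle early layers with a local concentration estimate and late layers by counting sign patterns.

Section 2 recalls the construction and the earlier bound. Section 3 gives the layer estimate, the rigidity theorem and the main theorem. Section 4 treats networks that are not nearly isometric, and Section 5 concludes. All proofs are in the Appendix.

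**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbb S^{p-1}$ for the unit sphere of $\mathbb R^p$. Let $\mathcal P(z)=z/\|z\|$, with $\mathcal P(0)=e_1$, and let $\Pi_a=I-aa^\top$ for a unit vector $a$. Scalar functions act on arrays entrywise, and $\operatorname{sign}(0)=1$. A Gaussian matrix has independent standard normal entries. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $O(a)$ is a quantity of magnitude at most $Ca$. All widths are at least 2.

## 2 Bundle Embedding of a G-Net

Let $\mathtt{ASU}(z)=\frac2\pi\arcsin z$. Suppose $W\in\mathbb R^{n\times p}$ has unit rows and $G\in\mathbb R^{N\times p}$ is Gaussian. By Grothendieck's identity [1, Lemma 3.1], the *layer noise*
$$\xi(u)=\tfrac1N\operatorname{sign}(WG^\top)\operatorname{sign}(Gu)-\mathtt{ASU}(Wu),\qquad u\in\mathbb S^{p-1},$$
has mean zero.

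**Definition 2.1 (G-Net and EHD G-Net [1]).** For $\ell=1,\dots,L$, let $W_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$ have unit rows, and let $G_\ell\in\mathbb R^{N_\ell\times n_{\ell-1}}$ be independent Gaussian matrices. Starting from $u_0=\tilde u_0=x\in\mathbb S^{n_0-1}$, set
$$y_\ell=\sigma(W_\ell u_{\ell-1}),\qquad \tilde y_\ell=\tau\big(\operatorname{sign}(W_\ell G_\ell^\top)\operatorname{sign}(G_\ell\tilde u_{\ell-1})\big),\qquad u_\ell=\mathcal P(y_\ell),\qquad \tilde u_\ell=\mathcal P(\tilde y_\ell).$$
An ASU network has $\tau=\mathtt{Id}$ and a RASU network has $\tau=\mathtt{ReLU}$, both with $\sigma=\tau\circ\mathtt{ASU}$. A TASU network has $\tau=\operatorname{sign}$ and $\sigma=\tanh(\kappa\,\mathtt{ASU})$.

The discrepancy is $\delta_\ell(x)=\tilde u_\ell-u_\ell$. We write $\Phi_\ell(u)=\mathcal P(\sigma(W_\ell u))$ for the normalized layer map and $\xi_\ell$ for the noise of layer $\ell$.

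**Definition 2.2 ([1]).** A matrix $W$ with unit rows is *consistent with near isometry of* $\mathtt{ASU}$, with parameters $\beta>0$ and $\varepsilon\in[0,1)$, if for all unit vectors $u,u'$,
$$\Big|\beta^{-1}\|\mathtt{ASU}(Wu)-\mathtt{ASU}(Wu')\|^2-\|u-u'\|^2\Big|\le\varepsilon. \tag{1}$$

Tall random matrices have this property with $\varepsilon=O(\sqrt{p/n}+1/p)$, with high probability [1, Theorem 4.4]. If every layer of an ASU network has it, [1, Theorem 4.3] states that for fixed $x$, with probability at least $1-Le^{-t}$,
$$\|\delta_L(x)\|\le C\sum_{\ell=1}^L\left(\sqrt{\frac{(t+\log n_\ell)n_\ell}{N_\ell\beta_\ell(1-\varepsilon_\ell)}}+\sqrt{\frac{\varepsilon_\ell}{1+\varepsilon_\ell}}\right). \tag{2}$$

## 3 Consistency of G-Net and EHD G-Net

We begin with one layer and arbitrary weights. Since $\mathtt{ReLU}$ is 1-Lipschitz, a bound on $\|\xi(u)\|$ controls both ASU and RASU layers.

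**Theorem 3.1.** *Let $W\in\mathbb R^{n\times p}$ have unit rows. Let $t>0$, $q=\|W\|^2$ and $d=p+t$. Each of the following holds with probability at least $1-e^{-t}$.*

*(a) For a fixed unit vector $u$, $\|\xi(u)\|^2\le(8n+16qt)/N$.*

*(b) $\sup_u\|\xi(u)\|\le C\sqrt{(n+qd)/N}$.*

*(c) For fixed $\rho\ge0$,*
$$\sup_{\|u-u'\|\le\rho}\|\xi(u)-\xi(u')\|\le C\min\big\{1,\rho+\sqrt{d/N}\big\}^{1/5}\sqrt{(n+qd)/N}.$$

For comparison, [1, Theorem 4.1] gives $\sqrt{2n(t+\log 2n)/N}$ at one input. When $q=O(n/p)$, part (b) gives $O(\sqrt{n/N})$ at all inputs, with failure probability $e^{-p}$.

### 3.1 Network Consistency

The residual term in (2) comes from the additive error in (1). The next result shows that this error is automatically multiplicative.

**Theorem 3.2 (Rigidity).** *Suppose $W\in\mathbb R^{n\times p}$ satisfies (1), and let $\Phi(u)=\mathcal P(\mathtt{ASU}(Wu))$. For all unit vectors $u,u'$:*

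*(a) $\|\Phi(u)-\Phi(u')\|^2=(1+O(\varepsilon))\|u-u'\|^2$.*

*(b) There is a matrix $U$ with $\|U\|\le1$ such that $\Phi-U$ is $C\sqrt\varepsilon$-Lipschitz on $\mathbb S^{p-1}$.*

*(c) We have $\big|\|\mathtt{ASU}(Wu)\|^2/\beta-1\big|\le\varepsilon/4$, and*
$$c\beta\le\frac np\le\|W\|^2\le C\beta,\qquad \frac n\beta=\frac{\pi^2}4p\,(1+O(\sqrt\varepsilon)),\qquad \varepsilon\ge c\Big(\frac pn+\frac1{p^2}\Big).$$

The last inequality shows that the residual term in (2) is never zero. Our main theorem removes it.

**Theorem 3.3.** *Consider an ASU network whose layers satisfy (1) with parameters $\beta_\ell,\varepsilon_\ell$. Put*
$$s^2=\sum_{\ell=1}^L\frac{n_{\ell-1}}{N_\ell},\qquad \eta=\sum_{\ell=1}^L\varepsilon_\ell,\qquad R=\sum_{\ell=1}^L\sqrt{\varepsilon_\ell}.$$

*(a) For $\nu\ge1$, with probability at least $1-e^{-\nu n_0}$,*
$$\sup_{x\in\mathbb S^{n_0-1}}\|\delta_L(x)\|\le Ce^{CR}\sqrt\nu\,s .$$

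*(b) For fixed $x$ and $t>0$, with probability at least $1-e^{-t}$,*
$$\|\delta_L(x)\|\le Ce^{C\eta}\Big(\sum_{\ell=1}^L\frac{n_{\ell-1}+t}{N_\ell}\Big)^{1/2}.$$

*(c) If $\eta\le c$, then for every $x$,*
$$\mathbb E\|\delta_L(x)\|^2=\frac{\pi^2}4s^2\big(1+O(\sqrt\eta+s)\big)\qquad\text{and}\qquad \mathbb E\|\delta_L(x)\|^2\ge c\min\{1,s^2\}.$$

Since $\|\delta_L\|\le2$, the bound (2) is informative only when $R=O(1)$. In that range both exponential factors above are absolute constants. Moreover $n_\ell/\beta_\ell$ is comparable to $n_{\ell-1}$, so the bound in (b) is then at most a constant times the first sum in (2) alone. Part (c) shows that the rate $s$ cannot be improved for any network with small $\eta$, even at a single input. It also determines how to allocate the hyperdimensions.

**Corollary 3.1.** *In the setting of Theorem 3.3, let $\eta\le c$ and $0<\alpha\le c$, and fix $x$. The least value of $\sum_\ell N_\ell$ for which $\mathbb E\|\delta_L(x)\|^2\le\alpha^2$ is*
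$$\big(1+O(\sqrt\eta+\alpha)\big)\frac{\pi^2}{4\alpha^2}\Big(\sum_{\ell=1}^L\sqrt{n_{\ell-1}}\Big)^2 .$$
*To this accuracy it is attained by taking $N_\ell$ proportional to $\sqrt{n_{\ell-1}}$.*

## 4 Consistency without Near Isometry

By Theorem 3.2(c), small distortion forces the widths to grow geometrically. We now allow arbitrary widths and the remaining activations.

**Definition 4.1.** An input $x$ is *stable*, with parameters $r>0$, $m_\ell>0$ and $\lambda_\ell\ge1$, if for every $\ell$ and every unit vector $u$ with $\|u-u_{\ell-1}\|\le r$,
$$\|\sigma(W_\ell u)\|\ge m_\ell\qquad\text{and}\qquad\|\Phi_\ell(u)-u_\ell\|\le\lambda_\ell\|u-u_{\ell-1}\|.$$

**Theorem 4.1.** *Consider any ASU or RASU network. Fix stability parameters and $t>0$, and put $q_\ell=\|W_\ell\|^2$ and $\Lambda_\ell=\prod_{k>\ell}\lambda_k$.*

*(a) For a fixed stable input, with probability at least $1-e^{-t}$,*
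$$\min\{\|\delta_L\|,r\}\le C\Big(\sum_\ell\Lambda_\ell^2\,\frac{n_\ell+q_\ell t}{N_\ell m_\ell^2}\Big)^{1/2}.$$

*(b) With probability at least $1-Le^{-t}$, all stable inputs satisfy*
$$\min\{\|\delta_L\|,r\}\le C\sum_\ell\Lambda_\ell\Big(\frac{n_\ell+q_\ell(n_{\ell-1}+t)}{N_\ell m_\ell^2}\Big)^{1/2}.$$

*(c) Every input with $y_1,\dots,y_L\ne0$ is stable for the parameters $m_\ell=\|y_\ell\|/2$, $\lambda_\ell=2\|W_\ell\|/\|y_\ell\|$ and $r=\min_\ell\|y_\ell\|/(3\|W_\ell\|)$.*

Thus the discrepancy at such an input always vanishes at rate $(\min_\ell N_\ell)^{-1/2}$. The factors $\Lambda_\ell$ may be exponential in the depth. For the random weights used to initialize G-Nets in [1], this growth can be avoided.

**Theorem 4.2.** *Consider an ASU or RASU network with $n_1,\dots,n_L\ge16$. Suppose the rows of the $W_\ell$ are independent, uniform on their spheres, and independent of the $G_\ell$. For each $x$ there is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le C\sum_{\ell=1}^Le^{-cn_\ell}$ and*
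$$\mathbb E\big[\|\delta_L(x)\|^2\,\mathbf 1_{\mathcal E}\big]\le C\exp\Big(18\sum_{\ell=1}^L\frac1{n_\ell}\Big)\sum_{\ell=1}^L\frac{n_{\ell-1}}{N_\ell}.$$

For constant width $n$, common hyperdimension $N$ and depth $L\le n$, the right side is $O(Ln/N)$.

For TASU networks we impose at every layer the margin condition of [1, Theorem 4.2].

**Proposition 4.1.** *Fix an input of a TASU network such that all entries of all $W_\ell u_{\ell-1}$ have magnitude at least $\gamma>0$. Let $t>0$, and suppose that*
$$\kappa\ge\frac{\pi}{4\gamma}\log\frac8\gamma,\qquad \min_\ell N_\ell\ge\frac{2\pi^2}{\gamma^2}\Big(t+\log\sum_{k=1}^Ln_k\Big).$$
*With probability at least $1-e^{-t}$, we have $\tilde y_\ell=\operatorname{sign}(y_\ell)$ for every $\ell$, and $\|\tilde y_L-y_L\|\le2\sqrt{n_L}\,e^{-4\kappa\gamma/\pi}$.*

## 5 Concluding Discussion

In a nearly isometric ASU network, layer $\ell$ contributes about $\frac{\pi^2}{4}n_{\ell-1}/N_\ell$ to the mean square discrepancy, whatever the weights and the input. The distortion changes this contribution by a factor and adds no error of its own. One sampled binary network serves all inputs, including inputs chosen after the embedding is known.

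The results have limitations. The lower bounds concern the Gaussian construction of Definition 2.1, not every method of binarization. Section 4 gives only upper bounds, and its factors $\Lambda_\ell$ may be pessimistic for trained networks. We do not treat Rademacher embeddings.

# Appendix

## A An Overview of Related Work and Standard Tools

Tessellation theorems [4, 5, 6] control each entry of $\xi(u)$ uniformly in $u$. Summing over entries gives $O(\sqrt{np/N})$, which exceeds Theorem 3.1(b) by a factor $\sqrt p$ when $q=O(n/p)$. Local estimates like Theorem 3.1(c) appear in one-bit compressed sensing [7], with Gaussian vectors in place of the columns of $\operatorname{sign}(WG^\top)$. Fast single-layer sketches are analyzed in [8].

At one input, the logarithm in [1, Theorem 4.1] can already be removed by the Hilbert-space Hoeffding inequality [11], which gives $nt$ where we have $qt$. Zou and Vershynin [9] prove subgaussian bounds for sign-quantized Gaussian vectors with nonsingular covariance. Our covariances are typically singular, so we use [10] instead.

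The chaining in Appendix B is modeled on bounds for chaos processes [12]. Error bounds for randomized network compression appear in [13, 14], and the ratios $\|y_\ell\|/\|W_\ell\|$ resemble the layer cushions of [13]. The sum $\sum 1/n_\ell$ is known to govern gradient fluctuations in random ReLU networks [15].

Besides Rademacher symmetrization, we use the following facts.

**(F1)** [10, Theorem 1(i)] Let $X_1,\dots,X_n$ be jointly Gaussian vectors, each standard, whose joint covariance is at most $qI$. For measurable $f_i\ge0$, we have $\mathbb E\prod_if_i(X_i)\le\prod_i(\mathbb Ef_i(X_i)^q)^{1/q}$.

**(F2)** (Sauer–Shelah; Haussler [16]) For any $G\in\mathbb R^{N\times p}$, the set $H=\{\operatorname{sign}(Gu):u\in\mathbb S^{p-1}\}$ has VC dimension at most $p$. Hence $|H|\le(eN/p)^p$ if $N\ge p$. For $0<a\le1$, the set $H$ contains a net of Hamming radius $aN$ with at most $(C/a)^p$ elements.

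**(F3)** ([17, Theorem 8.3.23] with the bounded differences inequality) On a class of VC dimension $v\ge1$, the empirical measure of $N$ i.i.d. samples is uniformly within $C\sqrt{(v+t)/N}$ of the true measure, with probability at least $1-e^{-t}$.

**(F4)** [18, Theorem 6.10] A convex $\lambda$-Lipschitz function of a Rademacher vector exceeds its mean by more than $C\lambda\sqrt t$ with probability at most $e^{-t}$.

## B Proof of Theorem 3.1

Let $g_j^\top$ and $w_i^\top$ be the rows of $G$ and $W$. Put $S_j=\operatorname{sign}(Wg_j)$, and let $\varsigma_j$ be independent Rademacher signs.

### B.1 Auxiliary Lemma

**Lemma B.1.** *For a fixed unit vector $z\in\mathbb R^N$, the vector $Y=\sum_jz_jS_j$ satisfies $\mathbb P(\|Y\|^2>2n+4qt)\le e^{-t}$. For fixed $u\in\mathbb S^{p-1}$, $v\in\mathbb R^n$ and $0\le\mu\le N/(16q)$,*
$$\mathbb Ee^{\langle v,\xi(u)\rangle}\le e^{2q\|v\|^2/N},\qquad \mathbb Ee^{\mu\|\xi(u)\|^2}\le e^{8\mu n/N}. \tag{3}$$

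*Proof.* Each $Y_i=z^\top\operatorname{sign}(Gw_i)$ is a normalized Rademacher sum, so $\mathbb Ee^{aY_i}\le e^{a^2/2}$ and $\mathbb Ee^{Y_i^2/4}\le\sqrt2$. The vectors $Gw_i$ have joint covariance $WW^\top\otimes I_N\preceq qI$. By (F1),
$$\mathbb Ee^{\langle v,Y\rangle}\le e^{q\|v\|^2/2},\qquad \mathbb Ee^{\|Y\|^2/(4q)}\le e^{n/(2q)} .$$
Markov's inequality gives the first claim.

For convex $\Psi$, symmetrization gives
$$\mathbb E\Psi(\xi(u))\le\mathbb E\Psi\Big(\frac2N\sum_j\varsigma_j\operatorname{sign}(g_j^\top u)S_j\Big)=\mathbb E\Psi\Big(\frac2N\sum_jS_j\Big).$$
The equality holds because $\varsigma_j$ absorbs the scalar sign and $S_j$ is symmetric. Taking $z_j=N^{-1/2}$ proves (3) with $\mu=N/(16q)$. Jensen's inequality covers smaller $\mu$. ∎

### B.2 Main Proof

Part (a) follows from (3) and Markov's inequality. Part (b) follows from (a) and from (c) with $\rho=2$, both applied with $t+\log2$. It remains to prove (c).

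Let $Z$ be the supremum in (c), and let $F(t)$ be the right side without its constant. With $h(u)=\operatorname{sign}(Gu)$, define
$$Z'=\frac1N\sup_{\|u-u'\|\le\rho}\Big\|\sum_j\varsigma_j\big(h_j(u)-h_j(u')\big)S_j\Big\| .$$

**Step 1. Submatrices.** Let $S_J$ be the matrix with columns $S_j$, $j\in J$. For $|J|=m$, take a $\frac12$-net of the unit sphere of $\mathbb R^J$ with at most $5^m$ points. Apply Lemma B.1 at each point with parameter $t+m\log(10eN/m)$. There are at most $(eN/m)^m$ sets of size $m$, so the total failure probability is at most $\sum_m2^{-m}e^{-t}\le e^{-t}$. Since $\log(ea)\le2\sqrt a$, outside this event
$$\|S_J\|^2\le C\big(n+q\sqrt{|J|N}+qt\big)\quad\text{for all }J. \tag{4}$$
If $d\ge N$, this already gives $Z'\le2\|S_{\{1,\dots,N\}}\|/\sqrt N\le CF(t)$.

**Step 2. Chaining when $d<N$.** Symmetric differences of homogeneous halfspaces have VC dimension $O(p)$, and a Gaussian hyperplane separates $u,u'$ with probability at most $\|u-u'\|/2$. By (F3), with probability at least $1-e^{-t}$, all pairs $h(u),h(u')$ appearing in $Z'$ differ in at most $\bar\rho N$ positions. Here $\bar\rho=\min\{1,C(\rho+\sqrt{d/N})\}$ with $C\ge1$.

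Put $K=\lceil\log_2(N/d)\rceil$ and $k_0=\lfloor\log_2(1/\bar\rho)\rfloor\le K$. For $0\le k\le K$, let $H_k\subset H$ be a net of radius $2^{-k}N$ from (F2). Set $H_{K+1}=H$ and $H_{-1}=\emptyset$. A *link of level $k$* is a difference of two elements of $H_{k-1}\cup H_k$ with at most $2^{2-k}N$ nonzero entries. By (F2) there are at most $e^{Cd(k+1)}$ such links. Passing to nearest net points writes each $h(u)-h(u')$ as a sum of links, with at most two from each level $k_0,\dots,K+1$.

Condition on $G$. For a link $a$ with support $J$, the function $\varsigma\mapsto\|\sum_j\varsigma_ja_jS_j\|$ is convex and $2\|S_J\|$-Lipschitz, with mean at most $2\sqrt{n|J|}$. By (F4) and a union bound, with probability at least $1-e^{-t}$ every link of every level $k$ satisfies
$$\Big\|\sum_j\varsigma_ja_jS_j\Big\|\le2\sqrt{n|J|}+C\|S_J\|\sqrt{d(k+1)} .$$
Both $|J|$ and $d$ are at most $2^{2-k}N$. By (4), the right side is therefore at most $C\sqrt{k+1}\,2^{-k/4}\sqrt{N(n+qd)}$. Finally,
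$$\sum_{k\ge k_0}\sqrt{k+1}\,2^{-k/4}\le C2^{-k_0/5}\le C\bar\rho^{1/5}.$$
Together with Step 1, this gives $\mathbb P(Z'>CF(t))\le3e^{-t}$ for every $t>0$.

**Step 3. Removing the signs.** For $a\ge1$ we have $F(at)\le aF(t)$. Hence $\mathbb P(Z'>CaF(k))\le3e^{-ak}$, and integration gives $\|Z'\|_{L_k}\le CF(k)$ for all real $k\ge1$. By symmetrization, $\|Z\|_{L_k}\le2\|Z'\|_{L_k}$. Apply Markov's inequality with $k=\max\{t,1\}$, noting that $F(k)\le2F(t)$. ∎

## C Proof of Theorem 3.2

Put $f(u)=\arcsin(Wu)$ and $B=\pi^2\beta/4$. The map $f$ is odd. Taking $u'=-u$ in (1), and then polarizing, gives
$$\big|\|f(u)\|^2-B\big|\le\varepsilon B/4,\qquad \big|\langle f(u),f(u')\rangle-B\langle u,u'\rangle\big|\le\varepsilon B. \tag{5}$$

Fix a great circle $u(\theta)$, parametrized by arc length, and write
$$l_i(\theta)=w_i^\top u(\theta)=r_i\cos(\theta-\phi_i),\qquad f_i(\theta)=\arcsin l_i(\theta),\qquad 0\le r_i\le1.$$
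Except at finitely many points,
$$f_i'(\theta)^2=\frac{r_i^2-l_i^2}{1-l_i^2}\le r_i^2, \tag{6}$$
so $f_i$ is $r_i$-Lipschitz. Any unit vectors $u,u'$ lie on such a circle at parameters with $|\theta-\theta'|\le\frac\pi2\|u-u'\|$. It therefore suffices to prove Lipschitz estimates in $\theta$.

**Step 1. The third harmonic.** The Taylor series of $\arcsin$ converges uniformly on $[-1,1]$ and has nonnegative coefficients. Every power of the cosine has nonnegative Fourier coefficients. Keeping only the cubic term shows that the third complex Fourier coefficient of $f_i$ satisfies $|\hat f_i(3)|\ge\frac16\cdot\frac18r_i^3$. On the other hand, by (5),
$$\sum_i|\hat f_i(3)|^2=\frac1{4\pi^2}\iint\big(\langle f(\theta),f(\theta')\rangle-B\cos(\theta-\theta')\big)\cos3(\theta-\theta')\,d\theta\,d\theta'\le\varepsilon B .$$
Thus, on every great circle,
$$\sum_ir_i^6\le48^2\,\varepsilon B. \tag{7}$$

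**Step 2. Reduction to a trigonometric polynomial.** For a function $\varphi$ of $\theta$, let $[\varphi]$ be its supremum norm plus its Lipschitz constant. This quantity is submultiplicative. Write $f_i=g_i+h_i$ with $g_i=l_i+l_i^3/6$. Then
$$[g_i]\le Cr_i,\qquad[h_i]\le Cr_i^5,\qquad[f_i-l_i]\le Cr_i^3. \tag{8}$$
For $r_i\le\frac12$ this follows from the Taylor series, and for $r_i>\frac12$ it follows from (6).

Let $Q(\theta,\theta')=\langle g(\theta),g(\theta')\rangle-B\cos(\theta-\theta')$. By (5), (7) and (8), $|Q|\le C\varepsilon B$. Now $Q$ is a trigonometric polynomial of degree at most 3 in each variable. By equivalence of norms on that finite-dimensional space, its first and second derivatives are also $O(\varepsilon B)$. Hence
$$\|g(\theta)-g(\theta')\|^2-B\|u(\theta)-u(\theta')\|^2=\int_\theta^{\theta'}\!\!\int_\theta^{\theta'}\partial_1\partial_2Q=O(\varepsilon B|\theta-\theta'|^2).$$
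By (7) and (8), replacing $g$ with $f$ changes the left side by $O(\varepsilon B|\theta-\theta'|^2)$. We conclude that
$$\|f(u)-f(u')\|^2=B(1+O(\varepsilon))\|u-u'\|^2. \tag{9}$$

**Step 3. Normalization.** We have $\|f\|^2-B=Q(\theta,\theta)+2\langle g,h\rangle+\|h\|^2$, so $[\|f\|^2-B]\le C\varepsilon B$. By (5), $\|f\|$ is then $C\varepsilon\sqrt B$-Lipschitz. For nonzero vectors $a,b$,
$$\|\mathcal P(a)-\mathcal P(b)\|^2=\frac{\|a-b\|^2-(\|a\|-\|b\|)^2}{\|a\|\,\|b\|}. \tag{10}$$
Combining this identity with (5) and (9) proves (a).

Put $B'=(1+\varepsilon/4)B$. Since $\|Wu\|\le\|f(u)\|$, we have $\|W\|^2\le B'$. Take $U=W/\sqrt{B'}$. Then
$$\Phi(u)-Uu=\frac{f(u)-Wu}{\|f(u)\|}+\Big(\frac1{\|f(u)\|}-\frac1{\sqrt{B'}}\Big)Wu .$$
By (7) and (8), $[f-l]\le C\sqrt{\varepsilon B}$. Also $[1/\|f\|-1/\sqrt{B'}]\le C\varepsilon/\sqrt B$ and $[l]\le C\sqrt B$. This proves (b).

**Step 4. The parameters.** The first claim of (c) is (5). The average of $\|Wu\|^2$ over an orthonormal basis is $n/p$. Since $\|f(u)\|\le\frac\pi2\|Wu\|$, we get $cB\le n/p\le\|W\|^2\le B'$. Since $\|f(u)-Wu\|\le C\sqrt{\varepsilon B}$, we also get $n/p=B(1+O(\sqrt\varepsilon))$.

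On a circle through $w_1$, (7) gives $1\le C\varepsilon B\le C\varepsilon n/p$. Finally, (7) implies $\sum_i(w_i^\top u)^6\le C\varepsilon B$ for every unit vector $u$. Averaging over an orthonormal basis and applying Jensen's inequality gives $np^{-3}\le C\varepsilon n/p$. ∎

## D Proof of Theorem 3.3

### D.1 Auxiliary Lemma

**Lemma D.1.** *Let $a,b$ be unit vectors and $\Delta=\|a-b\|$.*

*(i) For every vector $e$, we have $\|\mathcal P(a+e)-a\|\le2\|e\|$ and $\|\mathcal P(a+e)-a-\Pi_ae\|\le C\|e\|^2$. Moreover,*
$$\|\mathcal P(a+e)-b\|^2=\Delta^2+2\langle\Pi_a(a-b),e\rangle+\|\Pi_ae\|^2+O(\Delta\|e\|^2+\|e\|^3).$$

*(ii) Let $\tau\in\{\mathtt{Id},\mathtt{ReLU}\}$ and $a=\tau(z)$. If $\tau=\mathtt{ReLU}$, assume $b\ge0$ entrywise. There is a vector $v=v(z,b)$ with $\|v\|\le2\Delta$ such that, for every $\zeta$,*
$$\|\mathcal P(\tau(z+\zeta))-b\|^2\le\Delta^2+\langle v,\zeta\rangle+C\|\zeta\|^2 .$$

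*Proof.* The first bound, also used in [1], follows from the triangle inequality. The second is Taylor's theorem for $\|e\|\le\frac12$ and is trivial otherwise. Expanding $\|(a-b)+(\mathcal P(a+e)-a)\|^2$ gives the identity in (i). The same expansion gives
$$\|\mathcal P(a+e)-b\|^2\le\Delta^2+2\langle\Pi_a(a-b),e\rangle+C\|e\|^2,$$
which is (ii) for $\mathtt{Id}$.

For $\mathtt{ReLU}$, take $e=\tau(z+\zeta)-\tau(z)$, so that $\|e\|\le\|\zeta\|$. Write $e=D\zeta+k$ with $D=\operatorname{diag}(\mathbf 1_{z_i>0})$. Convexity gives $k\ge0$. If $z_i>0$, then $a_ik_i=z_i(-z_i-\zeta_i)_+\le\zeta_i^2/4$, and otherwise $a_i=0$. Therefore
$$\langle\Pi_a(a-b),k\rangle=\langle a,b\rangle\langle a,k\rangle-\langle b,k\rangle\le\|\zeta\|^2/4 .$$
Take $v=2D\Pi_a(a-b)$. ∎

### D.2 Proof of Part (a)

In this subsection $\lesssim$ hides a factor $Ce^{CR}$; note that $\eta\le R$. Put $\omega_\ell=\sqrt{\nu n_{\ell-1}/N_\ell}$ and $\omega=\sqrt\nu\,s$. We may assume $\omega\le1$, since otherwise the claim is trivial.

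**Step 1. A preliminary bound.** Theorem 3.2(c) and the inequality $a\le e^{2\sqrt a}$ give, for $j\le k$,
$$2^{k-j}n_j/n_k\le\prod_{i=j+1}^k(C\varepsilon_i)\lesssim1. \tag{11}$$
Set $t_\ell=3\nu n_0\ell$, so that $t_\ell\lesssim\nu n_{\ell-1}\ell2^{-\ell}$. At layer $\ell$ we will discard at most three events, each of probability at most $e^{-t_\ell}$. Their total probability is at most $e^{-\nu n_0}$, because $\nu n_0\ge2$.

Outside the first event, Theorems 3.1(b) and 3.2(c) give
$$\sup_u\|\xi_\ell(u)\|\lesssim\sqrt{\beta_\ell}\,\omega_\ell. \tag{12}$$
Define $\Omega_0=0$ and $\Omega_\ell=\max_{j\le\ell}2^{\ell-j}\omega_j$. By Theorem 3.2(a), Lemma D.1(i) and (12),
$$\sup_x\|\delta_\ell(x)\|\lesssim\sum_{j\le\ell}\omega_j\le2\Omega_\ell. \tag{13}$$

Call layer $\ell$ *early* if $\Omega_{\ell-1}\le1$, and *late* otherwise. The sequence $\Omega_\ell$ at least doubles at each step, and $\Omega_\ell\le2$ at early layers. Hence
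$$\sum_{\ell\text{ early}}(2^{-\ell}+\Omega_\ell)^{1/5}\le C,\qquad\sum_{\ell\text{ late}}\Omega_{\ell-1}^{-1}\le2. \tag{14}$$

**Step 2. Discretizing the layer inputs.** We define maps $z_\ell(x)$ that depend only on $G_1,\dots,G_{\ell-1}$ and take at most $e^{h_\ell}$ values, with $h_\ell$ deterministic.

For an early layer, let $\pi_\ell$ be a nearest-point map onto a $2^{-\ell}$-net of $\mathbb S^{n_0-1}$ of size at most $(3\cdot2^\ell)^{n_0}$. Set $z_\ell(x)=u_{\ell-1}(\pi_\ell x)$. We can take $h_\ell=Cn_0\ell\lesssim n_{\ell-1}\ell2^{-\ell}$. By Theorem 3.2(a) and (13),
$$\|z_\ell(x)-\tilde u_{\ell-1}(x)\|\le\rho_\ell:=Ce^{CR}(2^{-\ell}+\Omega_\ell).$$

For a late layer, set $z_\ell(x)=\tilde u_{\ell-1}(x)$. Choose $j<\ell$ with $\Omega_{\ell-1}=2^{\ell-1-j}\omega_j$. For fixed embedding matrices, $z_\ell(x)$ is determined by the pattern $\operatorname{sign}(G_j\tilde u_{j-1}(x))$. By (F2) and (11) we can take
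$$h_\ell=n_{j-1}\log\frac{eN_j}{n_{j-1}}\le\frac{2\sqrt\nu\,n_{j-1}}{\omega_j}\lesssim\frac{\nu n_{\ell-1}}{\Omega_{\ell-1}} .$$

In both cases
$$h_\ell+t_\ell\lesssim\nu n_{\ell-1}\gamma_\ell,\qquad\sum_\ell\gamma_\ell\le4, \tag{15}$$
where $\gamma_\ell=\ell2^{-\ell}$ at early layers and $\gamma_\ell=\ell2^{-\ell}+\Omega_{\ell-1}^{-1}$ at late layers.

Define the tangential noise
$$\psi_\ell(u)=\frac{\Pi_{\Phi_\ell(u)}}{\|\mathtt{ASU}(W_\ell u)\|}\,\xi_\ell(u).$$
By Theorem 3.2 and (9), the matrix multiplying $\xi_\ell(u)$ has norm and Lipschitz constant at most $C/\sqrt{\beta_\ell}$. Thus (12) gives $\|\psi_\ell\|\lesssim\omega_\ell$.

At each early layer, apply Theorem 3.1(c) with the deterministic radius $\rho_\ell$. Outside a second event, for all $x$,
$$\|\psi_\ell(\tilde u_{\ell-1}(x))-\psi_\ell(z_\ell(x))\|\lesssim\omega_\ell(2^{-\ell}+\Omega_\ell)^{1/5}. \tag{16}$$
At late layers the left side is zero.

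**Step 3. The linearized error.** Let $U_\ell$ be the matrices of Theorem 3.2(b). Define
$$M_0(x)=0,\qquad M_\ell(x)=U_\ell M_{\ell-1}(x)+\psi_\ell(z_\ell(x)).$$
Condition on $G_1,\dots,G_{\ell-1}$. The pair $(M_{\ell-1}(x),z_\ell(x))$ is determined by $z_1(x),\dots,z_\ell(x)$, so it takes at most $e^{h_1+\dots+h_\ell}$ values. Apply the first bound in (3) and a union bound. Outside a third event, for all $x$,
$$\langle U_\ell M_{\ell-1}(x),\psi_\ell(z_\ell(x))\rangle\le\chi_\ell\|M_{\ell-1}(x)\|,\qquad\chi_\ell=C\sqrt{\frac{h_1+\dots+h_\ell+t_\ell}{N_\ell}} .$$
By (11) and (15), $\chi_\ell\lesssim\omega_\ell(\sum_{j\le\ell}2^{j-\ell}\gamma_j)^{1/2}$. The Cauchy–Schwarz inequality then gives $\sum_\ell\chi_\ell\lesssim\omega$.

Let $M^*=\max_{\ell,x}\|M_\ell(x)\|$, a maximum over finitely many values. Expanding $\|M_\ell\|^2$ and using $\|U_\ell\|\le1$ yields
$$(M^*)^2\le2M^*\sum_\ell\chi_\ell+\sum_\ell\sup_u\|\psi_\ell(u)\|^2\lesssim M^*\omega+\omega^2 .$$
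Hence $M^*\lesssim\omega$.

**Step 4. Combining the estimates.** By Lemma D.1(i),
$$\tilde u_\ell=\Phi_\ell(\tilde u_{\ell-1})+\psi_\ell(z_\ell)+e_\ell,$$
where (12), (14) and (16) give $\sum_\ell\sup_x\|e_\ell\|\lesssim\omega^2+\omega\le2\omega$. Theorem 3.2(b) now implies
$$\|\delta_\ell-M_\ell\|\le(1+C\sqrt{\varepsilon_\ell})\|\delta_{\ell-1}-M_{\ell-1}\|+C\sqrt{\varepsilon_\ell}\,M^*+\|e_\ell\| .$$
Iterating gives $\|\delta_L-M_L\|\lesssim\omega$, and so $\|\delta_L\|\lesssim\omega$ for all $x$. ∎

### D.3 Proof of Part (b)

By Theorem 3.2, every input is stable with $r=2$, $m_\ell^2=\frac34\beta_\ell$ and $\lambda_\ell=1+C\varepsilon_\ell$. The same theorem gives $n_\ell/m_\ell^2\le Cn_{\ell-1}$ and $q_\ell/m_\ell^2\le C$. The claim follows from Theorem 4.1(a), whose proof in Appendix F does not use Theorem 3.3. ∎

### D.4 Proof of Part (c)

Put $s_\ell^2=n_{\ell-1}/N_\ell$ and $D_\ell=\mathbb E\|\delta_\ell\|^2$. Let $\mathbb E'$ denote expectation over $G_\ell$ alone. Then $\tilde u_\ell=\mathcal P(a+\zeta)$, where
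$$y=\mathtt{ASU}(W_\ell\tilde u_{\ell-1}),\qquad a=\mathcal P(y),\qquad\zeta=\xi_\ell(\tilde u_{\ell-1})/\|y\| .$$
The noise is a centered average of $N_\ell$ independent sign vectors with mean $y$, so $\mathbb E'\|\xi_\ell\|^2=(n_\ell-\|y\|^2)/N_\ell$. By (3), its variance in any fixed unit direction is at most $4q_\ell/N_\ell$. Now use Theorem 3.1(a) and Theorem 3.2(c), including the bound $1/n_{\ell-1}\le C\sqrt{\varepsilon_\ell}$. For every unit vector $b$ not depending on $G_\ell$,
$$\mathbb E'\zeta=0,\qquad\mathbb E'\|\Pi_b\zeta\|^2=\frac{\pi^2}4s_\ell^2(1+O(\sqrt{\varepsilon_\ell})),\qquad\mathbb E'\|\zeta\|^4\le Cs_\ell^4. \tag{17}$$

By Theorem 3.2(a), $\|a-u_\ell\|^2=(1+O(\varepsilon_\ell))\|\delta_{\ell-1}\|^2$. Taking expectations in Lemma D.1(i) gives, for an absolute constant $C_0$,
$$\Big|D_\ell-D_{\ell-1}-\frac{\pi^2}4s_\ell^2\Big|\le C_0\varepsilon_\ell D_{\ell-1}+C_0s_\ell^2\big(\sqrt{\varepsilon_\ell}+\sqrt{D_{\ell-1}}+s_\ell\big). \tag{18}$$
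Integrating the tail in part (b) shows that $D_\ell\le Cs^2$ for every $\ell$. Summing (18) proves the asymptotic formula.

For the lower bound, choose $c_1$ and the bound on $\eta$ small enough in terms of $C_0$. Suppose first that $s_\ell\le c_1$. Then (18) and $C_0\sqrt D\le1+C_0^2D$ give
$$D_\ell\ge(1-C_0\varepsilon_\ell-C_0^2s_\ell^2)D_{\ell-1}+s_\ell^2, \tag{19}$$
and the coefficient of $D_{\ell-1}$ is positive.

Suppose instead that $s_\ell>c_1$, and put $V=a+\zeta$. We have $\|\Pi_{u_\ell}V\|\le\|V\|\,\|\delta_\ell\|$. By (17), $\mathbb E\|\Pi_{u_\ell}V\|^2\ge s_\ell^2$. Cauchy–Schwarz and $\|\delta_\ell\|\le2$ yield
$$s_\ell^4\le\mathbb E\|V\|^4\,\mathbb E\|\delta_\ell\|^4\le C(1+s_\ell^4)D_\ell .$$
Thus $D_\ell\ge c_2$ for an absolute constant $c_2>0$.

Let $c_3=\min\{c_2,1/(2C_0^2)\}$. The two cases give, by induction,
$$D_\ell\ge\prod_{k\le\ell}(1-C_0\varepsilon_k)\cdot\min\Big\{c_3,\tfrac12\sum_{k\le\ell}s_k^2\Big\}.$$
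Indeed, when the inductive lower bound is inserted in (19), the term containing $C_0^2s_\ell^2$ costs at most $s_\ell^2/2$. The product is at least $1-C_0\eta\ge\frac12$. ∎

## E Proof of Corollary 3.1

Put $A=\sum_\ell\sqrt{n_{\ell-1}}$. If $\mathbb E\|\delta_L\|^2\le\alpha^2$, the lower bound in Theorem 3.3(c) forces $s\le C\alpha$. The asymptotic formula then gives $s^2\le(1+C(\sqrt\eta+\alpha))4\alpha^2/\pi^2$. By Cauchy–Schwarz, $\sum_\ell N_\ell\ge A^2/s^2$.

Conversely, let $s_*^2=(1-C(\sqrt\eta+\alpha))4\alpha^2/\pi^2$ and $N_\ell=\lceil A\sqrt{n_{\ell-1}}/s_*^2\rceil$. Then $s\le s_*$, so $\mathbb E\|\delta_L\|^2\le\alpha^2$ when $C$ is large enough. Also $\sum_\ell N_\ell\le A^2/s_*^2+L\le(1+s_*^2)A^2/s_*^2$. ∎

## F Proof of Theorem 4.1

Let $T$ be the first $\ell$ with $\|\delta_\ell\|>r$, or $L$ if there is none. Since $\Lambda_T\ge1$, it suffices in (a) and (b) to bound $\Lambda_T\|\delta_T\|$.

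**Part (a).** Define
$$X_\ell=\Lambda_\ell^2\|\delta_\ell\|^2,\qquad a_\ell=\frac{\Lambda_\ell^2q_\ell}{N_\ell m_\ell^2},\qquad b_\ell=\frac{\Lambda_\ell^2n_\ell}{N_\ell m_\ell^2},\qquad A=\sum_\ell a_\ell .$$
Condition on $G_1,\dots,G_{\ell-1}$, with $T\ge\ell$. Put $m=\|\sigma(W_\ell\tilde u_{\ell-1})\|\ge m_\ell$. Apply Lemma D.1(ii) with $z=\mathtt{ASU}(W_\ell\tilde u_{\ell-1})/m$, $\zeta=\xi_\ell(\tilde u_{\ell-1})/m$ and $b=u_\ell$. This gives
$$X_\ell\le X_{\ell-1}+\Lambda_\ell^2\langle v,\zeta\rangle+C\Lambda_\ell^2\|\zeta\|^2,\qquad\Lambda_\ell^2\|v\|^2\le4X_{\ell-1}.$$
Separate the two random terms by Cauchy–Schwarz and apply (3) to each. For an absolute constant $C_1$ and $0\le\mu\le1/(C_1a_\ell)$,
$$\mathbb E\big[e^{\mu X_\ell}\mid G_1,\dots,G_{\ell-1}\big]\le\exp\big(\mu(1+C_1\mu a_\ell)X_{\ell-1}+C_1\mu b_\ell\big).$$

Set $1/\mu_\ell=C_1(A+\sum_{k\le\ell}a_k)$. Then $C_1\mu_\ell\le1/A$ and
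$$\mu_\ell(1+C_1\mu_\ell a_\ell)\le\frac{\mu_\ell}{1-C_1\mu_\ell a_\ell}=\mu_{\ell-1}.$$
So $\exp(\mu_\ell X_\ell-A^{-1}\sum_{k\le\ell}b_k)$, stopped at $T$, is a supermartingale starting at 1. Since $1/\mu_T\le2C_1A$, Markov's inequality gives $X_T\le2C_1(At+\sum_\ell b_\ell)$ with probability at least $1-e^{-t}$.

**Part (b).** For $\ell\le T$, Lemma D.1(i) gives
$$\Lambda_\ell\|\delta_\ell\|\le\Lambda_{\ell-1}\|\delta_{\ell-1}\|+2\Lambda_\ell\sup_u\|\xi_\ell(u)\|/m_\ell .$$
Sum over $\ell$ and apply Theorem 3.1(b) to each layer.

**Part (c).** On any great circle, the amplitudes in (6) satisfy $\sum_ir_i^2\le2\|W_\ell\|^2$. Inequality (6) holds for all weights, so $u\mapsto\sigma(W_\ell u)$ is $\sqrt2\|W_\ell\|$-Lipschitz in Euclidean distance. Within distance $r$ of $u_{\ell-1}$, its norm is therefore at least $\|y_\ell\|/2$. Identity (10) then gives the stated $\lambda_\ell$, which exceeds 1 because $\|y_\ell\|\le\|W_\ell\|$. ∎

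## G Proof of Theorem 4.2

Condition on the first $\ell-1$ layers, and write $p=n_{\ell-1}$ and $n=n_\ell$. Choose a great circle with $u(0)=\tilde u_{\ell-1}$ and $u(\theta_0)=u_{\ell-1}$. Call row $i$ *active* at $\theta$ if the network is ASU or if $w_i^\top u(\theta)>0$. Let $\mathcal E_\ell$ be the event that at least $n/4$ rows are active at every $\theta$. Applying (F3) to half-planes gives $\mathbb P(\mathcal E_\ell^c)\le Ce^{-cn}$.

**Step 1. An inverse moment.** Put $b_i=w_i^\top u(0)$ and $a_i=w_i^\top u'(0)$. Let $I$ be the active set at $0$, which is independent of the magnitudes $|b_i|$. Take independent $\chi^2_p$ variables $Q_i$, independent of the rows. The products $Q_ib_i^2$ are independent $\chi_1^2$ variables. Jensen's inequality in the $Q_i$ gives, when $|I|>2$,
$$\mathbb E\Big[\frac1{p\sum_{i\in I}b_i^2}\,\Big|\,I\Big]\le\mathbb E\Big[\frac1{\sum_{i\in I}Q_ib_i^2}\,\Big|\,I\Big]=\frac1{|I|-2}. \tag{20}$$

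**Step 2. Propagation.** On $\mathcal E_\ell$ the curve $\varphi(\theta)=\Phi_\ell(u(\theta))$ is Lipschitz. The process $\mathbf 1_{\mathcal E_\ell}\varphi$ is stationary, by rotation invariance. Average over shifts of $\theta$, and use Parseval's identity with $|\sin(k\theta_0/2)|\le|k\sin(\theta_0/2)|$. This yields
$$\mathbb E\big[\mathbf 1_{\mathcal E_\ell}\|\varphi(\theta_0)-\varphi(0)\|^2\big]\le\|\delta_{\ell-1}\|^2\;\mathbb E\big[\mathbf 1_{\mathcal E_\ell}\|\varphi'(0)\|^2\big].$$
Almost surely on $\mathcal E_\ell$,
$$\|\varphi'(0)\|^2\le\frac{\sum_{i\in I}a_i^2/(1-b_i^2)}{\sum_{i\in I}b_i^2}.$$
Given $b$, each term in the numerator has mean $1/(p-1)$. Bound $\mathbf 1_{\mathcal E_\ell}$ by $\mathbf 1_{|I|\ge n/4}$ and use (20) to get
$$\mathbb E\big[\mathbf 1_{\mathcal E_\ell}\|\varphi'(0)\|^2\big]\le\frac p{p-1}\cdot\frac n{n-8}\le e^{2/p+16/n}.$$

**Step 3. The new noise.** On $\mathcal E_\ell$, Lemma D.1(ii) bounds the mean of $\|\delta_\ell\|^2$ over $G_\ell$ by
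$$\|\varphi(\theta_0)-\varphi(0)\|^2+\frac{Cn}{N_\ell\sum_{i\in I}b_i^2}.$$
By (20), the last term has expectation at most $Cp/N_\ell$ on $\mathcal E_\ell$. Therefore $D_\ell=\mathbb E[\|\delta_\ell\|^2\mathbf 1_{\mathcal E_1\cap\dots\cap\mathcal E_\ell}]$ satisfies
$$D_\ell\le e^{2/n_{\ell-1}+16/n_\ell}D_{\ell-1}+Cn_{\ell-1}/N_\ell,\qquad D_0=0 .$$
Iterate, and take $\mathcal E=\bigcap_\ell\mathcal E_\ell$. ∎

## H Proof of Proposition 4.1

Since $1-\tanh z\le2e^{-2z}$, each entry of $y_\ell$ lies within $2e^{-4\kappa\gamma/\pi}\le\gamma/4$ of its sign. If $\tilde y_{\ell-1}=\operatorname{sign}(y_{\ell-1})$, Lemma D.1(i) therefore gives $\|\delta_{\ell-1}\|\le\gamma/2$. This bound also holds for $\ell=1$.

Each entry of $\mathtt{ASU}(W_\ell\tilde u_{\ell-1})$ then has the sign of the corresponding entry of $y_\ell$, and magnitude at least $\gamma/\pi$. By Hoeffding's inequality, conditionally on the earlier layers, the corresponding entry of $\tilde y_\ell$ has the wrong sign with probability at most $e^{-N_\ell\gamma^2/(2\pi^2)}$. A union bound over the first layer containing an error, and over its entries, completes the proof. ∎
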